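\documentclass[12pt,english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\Z{{\mathbb Z}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\E{\mathcal{E}}
\def\D{\mathcal{D}}
\def\A{\mathbb{A}}
\def\G{\mathbb{G}}
\def\P{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\d{\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}


\begin{document}

\title{The energy cost of cutting open a random band circulant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erasing the corners of a symmetric $n\times n$ circulant of band width $b$ leaves a Toeplitz matrix. For independent identically distributed entries with any mean and finite variance $\s^2>0$ we show that this lowers the trace norm (graph energy) by $(2\kappa/\sqrt\pi+o(1))\,\s b^{3/2}$ in probability when $b\to\infty$ and $b/n\to0$, where $\kappa=0.2675\ldots$ is an explicit integral. When $b/n\to\beta>0$ the constant is correct up to an error exponentially small in $1/\beta$. We also show that the limit spectral distribution of random symmetric Toeplitz matrices of band width $\beta n$ is the Gaussian law plus $\beta$ times an explicit signed measure, up to a Kolmogorov distance between $e^{-C/\beta}$ and $Ce^{-c/\beta}$.
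\end{abstract}

\section{Introduction}\label{S0}

The energy of a graph is the trace norm of its adjacency matrix \cite{LSG}. Koshkin \cite{Kos} proved that a random symmetric circulant of size $n$ and large band width $b$ has expected energy asymptotic to $\frac{2\s}{\sqrt\pi}n\sqrt b$, if its entries have variance $\s^2$ and a finite third moment. He transferred this to band Toeplitz matrices with $b/n\to0$ by showing that the corners of the circulant change the expected energy by $O(b^{3/2})$ at most. For graphs, erasing the corners means cutting the polygon between two neighboring vertices and discarding the edges that pass over the cut. We ask what this cut actually does to the energy. Even the sign is unclear, since opening a hexagon into a path lowers the energy while opening a square raises it.

When $b/n\to\beta>0$ the question concerns the limit spectral distribution of band Toeplitz matrices. Its existence was proved in \cite{BDJ,HM} for $\beta=1$, and band matrices were treated in \cite{BB,Karg,LW}. It is not Gaussian, and it is described through its moments, which are sums of volumes indexed by pairings. Liu and Wang \cite{LW} evaluated them up to the fourth, and for $\beta=1$ Sen and Vir\'ag \cite{SV} proved that there is a bounded density. We know of no earlier formula, exact or asymptotic, for the deviation of the distribution function or of the first absolute moment from their Gaussian values.

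For a fixed symbol, on the other hand, the effect of the corners is the second term in Szeg\H{o}'s asymptotics. Kac \cite{Kac} related this term to maxima of random walks, and Widom \cite{Wid} wrote it as an integral for general smooth test functions. Non-smooth test functions of Wiener--Hopf operators are treated in \cite{LSS}. Our symbols are random, oscillate on the scale $1/b$, and have degree that may be comparable to $n$. Dietlein \cite{Die} obtained terminating expansions of averaged traces for ergodic operators, assuming a decaying operator kernel and a sufficiently smooth test function. For the test function $|x|$ the expansion does not terminate even for path graphs.

In this paper we show that averaging over a Gaussian symbol makes Widom's two-term formula for the energy accurate to $O(e^{-cn/b})$ relative to its second term, uniformly in $b$. We then show that for large $b$ the cost of the cut is concentrated, and depends on the law of the entries only through the variance. This determines the cost, and gives the limit spectral distribution up to an error exponentially small in $1/\beta$. The main step combines two classical devices: shifting the frequency into the complex plane, as in Combes--Thomas estimates \cite{CT}, and shifting the random variables, as is done for the density of states of random Schr\"odinger operators \cite{CFS}. Averaging along positive semidefinite directions was brought to random Toeplitz matrices in \cite{SV}.

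Section \ref{S1} contains the definitions and the main results, Theorems \ref{CutThm}--\ref{LawThm}, and Section \ref{S2} interprets them for graphs. In Section \ref{S3} we state four lemmas, which are proved in Sections \ref{S4}--\ref{S6}. The theorems are deduced from them in Sections \ref{S7} and \ref{S8}. Section \ref{S9} lists what remains open.

\section{Preliminaries and main results}\label{S1}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For a $2\pi$-periodic function $\varphi$ we write $\langle\varphi\rangle$ for its mean value and $|\varphi|_p:=\langle|\varphi|^p\rangle^{1/p}$. For a matrix $X$, $\|X\|$ is the operator norm and $\|X\|_p$ is the $\ell^p$ (quasi)norm of its singular values. The {\sl energy} of $X$ is $\E(X):=\|X\|_1$. The Dirichlet kernel is $\D_b(\theta):=\sum_{|k|\le b}e^{ik\theta}$.

\begin{definition} A {\sl symbol} of band width $b$ is a function $v(\theta)=\sum_{k}v_ke^{ik\theta}$ with $v_{-k}=v_k$, and $v_k=0$ for $|k|>b$. Symbols are real unless stated otherwise. The Toeplitz matrix of $v$ and, for $n>2b$, its circulant are
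$$
T_n(v):=(v_{j-k})_{j,k=1}^n,\qquad A_n(v):=\Big(\sum_{m\in\Z}v_{j-k+mn}\Big)_{j,k=1}^n.
$$
\end{definition}
\noindent The two matrices differ only in two $b\times b$ corners. The eigenvalues of $A_n(v)$ are $v(2\pi j/n)$, $1\le j\le n$.

\begin{definition} Let $\xi_k$ be independent identically distributed real random variables with mean $a$ and variance $0<\s^2<\infty$. Denote by $\A_{n,b}$ and $\widetilde\A_{n,b}$ the circulant and the Toeplitz matrix of the same random symbol $2\sum_{k=1}^b\xi_k\cos k\theta$.
\end{definition}
\noindent For $t>0$ and $0\le s\le1$ set
$$
u=u(t):=\sqrt{\frac12\Big(1-\frac{\sin t}t\Big)},\qquad \tau=\tau(s,t):=\sqrt{1-4s(1-s)u^2}.
$$
Then $u^2<0.61$, so $\frac12<\tau\le1$. Our constant is
\begin{equation}\label{kappa}
\kappa:=\frac2\pi\int_0^\infty\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{t^2}\,dt=0.2675\ldots
\end{equation}

\begin{theorem}\label{CutThm} There is a sequence $\eps_b\to0$, depending only on the law of $\xi_k$, such that for all $n>2b$
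\begin{equation}\label{CutEst}
\EE\left|\frac{\E(\A_{n,b})-\E(\widetilde\A_{n,b})}{\s\,b^{3/2}}-\frac{2\kappa}{\sqrt\pi}\right|\le Ce^{-cn/b}+\eps_b
\end{equation}
and
\begin{equation}\label{CutSign}
\P\big\{\E(\A_{n,b})-\E(\widetilde\A_{n,b})\ge c\,\s\,b^{3/2}\big\}\ge1-\eps_b.
\end{equation}
\end{theorem}
\noindent Here $n$ may be arbitrarily large compared to $b$. For comparison, \cite[Thm.3]{Kos} bounds the absolute value of the expected difference by $2(|a|+\s)b^{3/2}$.

The exponential term in \eqref{CutEst} comes from an estimate for Gaussian matrices that holds for every band width. Let $Z,Z_0,Z_1,\dots$ be independent standard Gaussian variables, with distribution function $\Phi$, and let
$$
g(\theta):=\frac1{\sqrt{2b}}\Big(Z_0+2\sum_{k=1}^bZ_k\cos k\theta\Big).
$$
Note that the matrices of $g$ have a random main diagonal.

\begin{theorem}\label{GaussThm} Let $e_b:=\EE\langle|g|\rangle$. There are numbers $w_b$ with $w_b/b\to\sqrt{2/\pi}\,\kappa$ as $b\to\infty$, such that for all $b\ge1$ and $n>2b$
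$$
\big|\EE\,\E(A_n(g))-ne_b\big|+\big|\EE\,\E(T_n(g))-ne_b+w_b\big|\le Cb\,e^{-cn/b}.
$$
\end{theorem}

To state the last result we recall \cite[Thm.2.2]{LW} in our normalization. If $n\to\infty$ and $b/n\to\beta\in(0,1]$, then the spectral distribution of $T_n(g)$ converges almost surely to a symmetric law. The limit is the same if the $Z_k$ are replaced by independent identically distributed variables with mean $0$, variance $1$ and all moments finite. Denote its distribution function by $F_\beta$. The even moments are
\begin{equation}\label{Moments}
\int x^{2k}\,dF_\beta=\sum_{\varpi}\EE\,(1-\beta\ell_\varpi)_+,
\end{equation}
where $\varpi$ runs over the $(2k-1)!!$ pairings of $\{1,\dots,2k\}$. Here $\ell_\varpi$ is the range (maximum minus minimum) of a closed walk with $2k$ steps. The earlier steps of the $k$ pairs are independent and uniform on $[-1,1]$, and the later step of each pair is the negative of the earlier one.

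\begin{theorem}\label{LawThm} Let
$$
\Psi(x):=\frac1\pi\int_0^\infty\!\!\int_0^1\frac{\Phi(x/\tau)-\Phi(x)}{s(1-s)\,t^2}\,ds\,dt.
$$
Then for all $0<\beta\le1$
$$
e^{-C/\beta}\le\sup_x\big|F_\beta(x)-\Phi(x)-\beta\,\Psi(x)\big|\le Ce^{-c/\beta}.
$$
\end{theorem}
\noindent Thus the asymptotic expansion of $F_\beta$ in powers of $\beta$ stops after the linear term, although the remainder never vanishes identically.

\section{Comparison of circulant and Toeplitz graph energies}\label{S2}

Fix $0<p<1$. Let $\G_{n,b}(p)$ be the circulant graph on $n$ vertices in which each of $1,\dots,b$ is a jump size independently with probability $p$, and let $\widetilde\G_{n,b}(p)$ be the same graph cut open. Their adjacency matrices are $\A_{n,b}$ and $\widetilde\A_{n,b}$ with Bernoulli $\xi_k$. By \eqref{CutSign} the cut lowers the energy with probability tending to one as $b\to\infty$, whatever $n>2b$ is. If also $b/n\to0$, then in probability
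$$
\E\big(\G_{n,b}(p)\big)-\E\big(\widetilde\G_{n,b}(p)\big)=\kappa b\cdot\sqrt b\left(\frac2{\sqrt\pi}\sqrt{p(1-p)}+o(1)\right).
$$
The factor after $\kappa b$ is the energy per vertex found in \cite{Kos}. So the cut costs as much energy as $\kappa b$ vertices carry.

The cut removes a fraction of about $\frac b{2n}$ of the edges. If the energy were proportional to the square root of the number of edges, we would get $\kappa=\frac14$. This is the first term of the series obtained by expanding the numerator in \eqref{kappa},
$$
\kappa=\sum_{m=1}^\infty\frac2{\pi m(2m-1)}\int_0^\infty\frac{u^{2m}}{t^2}\,dt=\frac14+\frac1{72}+\frac1{384}+\frac{19}{26880}+\cdots
$$
The other terms reflect the change in the shape of the spectrum. The first eight terms add up to $0.26756\ldots$ and each term is less than $0.61$ times the previous one, which gives the digits in \eqref{kappa}.

Finally, consider $b=1$. The path on $n$ vertices has eigenvalues $2\cos\frac{\pi j}{n+1}$, and its energy is $2\csc\frac\pi{2n+2}-2$ for even $n$ and $2\cot\frac\pi{2n+2}-2$ for odd $n$. It differs from the linear function $\frac4\pi(n+1)-2$ by a term of exact order $1/n$. So Theorem \ref{GaussThm} fails for an individual symbol, and for fixed $b$ it can also fail if the random diagonal is omitted.

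\section{Outline of proof}\label{S3}

We work with the functions $r_z(x):=(x-z)^{-1}$, where always $\eta:=\im z>0$. The energy is recovered from them by Coulson's integral \cite{LSG}, in the form
\begin{equation}\label{Coulson}
|x|=\frac2\pi\int_0^\infty f_y(x)\,dy,\qquad f_y(x):=\frac{x^2}{x^2+y^2}=1-y\im r_{iy}(x).
\end{equation}

\begin{definition} For $f$ with bounded second derivative, {\sl Widom's coefficient} \cite{Wid} is
$$
W(v;f):=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi\frac{U(v(\theta),v(\phi);f)}{|e^{i\theta}-e^{i\phi}|^2}\,d\theta\,d\phi,
$$
where
$$
U(x,x';f):=\int_0^1\frac{(1-s)f(x)+sf(x')-f((1-s)x+sx')}{s(1-s)}\,ds.
$$
\end{definition}
\noindent We also set
\begin{equation}\label{omega}
\omega(f):=\frac1\pi\int_0^\infty\!\!\int_0^1\frac{\EE f(Z)-\EE f(\tau Z)}{s(1-s)\,t^2}\,ds\,dt
\end{equation}
and
$$
B_n(v;f):=n\langle f(v)\rangle-\tr f(T_n(v)),\qquad \Delta_n(v;f):=\frac1b\tr\big[f(A_n(v))-f(T_n(v))\big].
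$$
The first lemma finds the repeated limit, $n\to\infty$ followed by $b\to\infty$. Its first part is a known form of Widom's formula.

\begin{lemma}\label{WidomLem} {\rm(i)} $|B_n(v;r_z)|\le4b/\eta$, and $B_n(v;r_z)\to W(v;r_z)$ as $n\to\infty$.

{\rm(ii)} As $b\to\infty$, $\EE\langle r_z(g)\rangle\to\EE r_z(Z)$ and $\frac1b\EE W(g;r_z)\to\omega(r_z)$.
\end{lemma}

The second lemma is the main estimate. For an individual symbol the rate of exponential convergence in (i) degenerates as $z$ approaches the spectrum. After averaging, the exponent does not depend on $z$.

\begin{lemma}\label{ExpLem} For all $n,b\ge1$
\begin{equation}\label{ExpToep}
\big|\EE B_n(g;r_z)-\EE W(g;r_z)\big|\le Cb\,(1+\eta^{-2})\,e^{-n/(20b)},
\end{equation}
and for $n>2b$
\begin{equation}\label{ExpCirc}
\big|\EE\tr r_z(A_n(g))-n\,\EE\langle r_z(g)\rangle\big|\le Cb\,e^{-n/(20b)}.
\end{equation}
\end{lemma}

The next bound lets us discard very small and very large $y$ in \eqref{Coulson}.

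\begin{lemma}\label{TailLem} For $n>2b$, both $|\Delta_n(v;f_y)|$ and $\frac1b|W(v;f_y)|$ are at most $C\min(1,|v|_2^2/y^2)$.
\end{lemma}

Theorem \ref{GaussThm} follows from these three lemmas, and Theorem \ref{LawThm} from the first two and \eqref{Moments}. To pass to general entries we cannot treat the two energies separately, since the errors would grow with $n$. We apply Lindeberg's replacement method, in the form used in \cite{Cha}, directly to their difference.

\begin{lemma}\label{UnivLem} Let $v(\theta):=\frac2{\s\sqrt{2b}}\sum_{k=1}^b\xi_k\cos k\theta$. Then
$$
\sup_{n>2b}\EE\,\big|\Delta_n(v;|\cdot|)-\EE\Delta_n(g;|\cdot|)\big|\xrightarrow[b\to\infty]{}0.
$$
\end{lemma}

\section{Widom's formula}\label{S4}

Let $L:=(v_{j-k})_{j,k\in\Z}$ act on $\ell^2(\Z)$, and let $P_I$ be the coordinate projection onto $I\subset\Z$. Put $P:=P_{[1,n]}$, $G:=(L-z)^{-1}$ and $R:=(T_n(v)-z)^{-1}$, the last extended by zero to $\ell^2(\Z)$. Then
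\begin{equation}\label{Green}
G_{jk}=\big\langle r_z(v)\,e^{i(k-j)\theta}\big\rangle.
\end{equation}

\begin{proof}[Proof of {\rm\bf Lemma \ref{WidomLem}}] (i) We have $B_n(v;r_z)=\tr(PGP-R)$ and $R-PGP=RL(1-P)GP$. This matrix has rank at most $2b$ and norm at most $2/\eta$, which gives the bound.

The strong Szeg\H{o} theorem \cite[Ch.5]{BS} states that for a smooth complex-valued periodic $l$ with Fourier coefficients $l_k$,
$$
e^{-nl_0}\det T_n(e^l)\longrightarrow\exp\sum_{k\ge1}k\,l_kl_{-k}
=\exp\left(\frac1{8\pi^2}\iint\frac{(l(\theta)-l(\phi))^2}{|e^{i\theta}-e^{i\phi}|^2}\,d\theta\,d\phi\right).
$$
Take $l=\ln(v-z)$. The logarithmic derivative in $z$ of the left hand side is $B_n(v;r_z)$, which is locally bounded uniformly in $n$. By Vitali's theorem the convergence is locally uniform in $z$, so the logarithmic derivatives converge too. Their limit is $W(v;r_z)$, because direct integration in $s$ gives
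$$
U(x,x';r_z)=\big(r_z(x')-r_z(x)\big)\big(\ln(x-z)-\ln(x'-z)\big),
$$
and this equals $\frac12\d_z\big(\ln(x-z)-\ln(x'-z)\big)^2$.

(ii) For $\theta\notin\pi\Z$ and fixed $t$, the variances of $g(\theta)$ and $g(\theta+t/b)$ tend to $1$, and their covariance tends to $\frac{\sin t}t$. This gives the first limit, and shows that the variance of $(1-s)g(\theta)+sg(\theta+t/b)$ tends to $\tau(s,|t|)^2$. Substituting $\phi=\theta+t/b$,
$$
\frac1b\EE W(g;r_z)=\frac1{4\pi^2}\int_{-\pi}^\pi\int_{-\pi b}^{\pi b}\frac{\EE\,U(g(\theta),g(\theta+t/b);r_z)}{4b^2\sin^2(t/2b)}\,dt\,d\theta.
$$
The denominator is at least $4t^2/\pi^2$. The integrand defining $U(x,x';r_z)$ is at most $\eta^{-3}(x-x')^2$ in modulus, and $\EE(g(\theta)-g(\theta+t/b))^2\le2\min(t^2,4)$. Dominated convergence in $(\theta,t,s)$ gives \eqref{omega}.
\end{proof}

\section{Contour shifts}\label{S5}

In this section we prove Lemma \ref{ExpLem}. Call a complex symbol {\sl dissipative} if $\im v\le0$ on the real line. For such $v$ every compression of $L-z$ has imaginary part at most $-\eta$. Its inverse therefore has norm at most $1/\eta$, and is holomorphic in $(v_0,\dots,v_b)$ near the set of dissipative symbols.

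For real $\theta$ let $h^\theta$ be the symbol with coefficients
$$
h^\theta_k:=\frac{2\cos k\theta}{b+1}\Big(1-\frac{|k|}{b+1}\Big),\qquad|k|\le b.
$$
It is the sum of two Fej\'er kernels of height $1$ centered at $\pm\theta$. Hence $h^\theta\ge0$ on the real line, $h^\theta(\theta)\ge1$, and $\sum_k|h^\theta_k|\le2$.

\begin{lemma}\label{ShiftLem} Let $H(\zeta;v)=\sum_{|j|\le N}H_j(v)e^{ij\zeta}$, where the $H_j$ are holomorphic near the set of dissipative symbols and polynomially bounded on that set. Then
$$
\big|\EE\langle H(\cdot\,;g)\,r_z(g)\rangle\big|\le\int_0^\infty e^{-t^2/25}\sup_\theta\left(\EE\Big|H\Big(\theta+\frac i{10b};\,g-\frac{it}8h^\theta\Big)\Big|^2\right)^{1/2}dt.
$$
\end{lemma}
\begin{proof} Since $r_z(x)=i\int_0^\infty e^{it(z-x)}dt$ and $|e^{itz}|\le1$, it is enough to estimate $\EE\langle H(\cdot\,;g)e^{-itg}\rangle$ for each $t>0$. The function in the brackets is entire and periodic, so we may take its mean over the line $\zeta=\theta+\frac i{10b}$. By Fubini's theorem we are left with $\EE[H(\zeta;g)e^{-itg(\zeta)}]$ for a fixed $\theta$.

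Let $\mathbf Z:=(Z_0,\dots,Z_b)$ and $\nu:=\frac t8\sqrt{2b}\,(h^\theta_0,\dots,h^\theta_b)$, so that $|\nu|^2\le t^2/8$. In the Gaussian integral move the contour from $\mathbf Z$ to $\mathbf Z-i\nu$. This is Cauchy's theorem in the single coordinate along $\nu$. It applies because the symbol stays dissipative in the strip that is swept out, and $He^{-itg(\zeta)}$ grows at most exponentially there. We get
$$
\EE\big[H(\zeta;g)e^{-itg(\zeta)}\big]=e^{\frac12|\nu|^2-\frac{t^2}8h^\theta(\zeta)}\;\EE\Big[H\Big(\zeta;g-\frac{it}8h^\theta\Big)e^{-itg(\zeta)+i\nu\cdot\mathbf Z}\Big].
$$
Now
$$
\re h^\theta(\zeta)=\sum_kh_k^\theta\cos k\theta\,\cosh\frac k{10b}\ge1-2\Big(\cosh\frac1{10}-1\Big)>0.989.
$$
Also $\im g(\zeta)=-\frac2{\sqrt{2b}}\sum_{k=1}^bZ_k\sin k\theta\,\sinh\frac k{10b}$ is a centered Gaussian variable with variance at most $2\sinh^2\frac1{10}<0.0201$. Therefore $(\EE|e^{-itg(\zeta)}|^2)^{1/2}\le e^{0.0201t^2}$. The Cauchy--Schwarz inequality finishes the proof, since $\frac1{16}-\frac{0.989}8+0.0201<-\frac1{25}$.
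\end{proof}

The symbol is made absorbing only near the frequencies $\pm\theta$ under consideration. This is why the cost $e^{|\nu|^2/2}$ of the shift stays bounded as $b$ grows.

\begin{proof}[Proof of {\rm\bf Lemma \ref{ExpLem}}] By \eqref{Green} and Lemma \ref{ShiftLem} with $H=e^{ik\zeta}$, we have $|\EE G_{0k}|\le Ce^{-k/(10b)}$ for $k\ge0$. Also $G_{0,-k}=G_{0k}$. Now $\tr r_z(A_n(g))=n\sum_{m\in\Z}G_{0,mn}$, and the expectation may be taken termwise because $k^2|G_{0k}|\le|(r_z\circ g)''|_\infty$. Summing over $m\neq0$ gives the bound $Cne^{-n/(10b)}$, and hence \eqref{ExpCirc}.

For \eqref{ExpToep} let $P_+:=P_{[1,\infty)}$ and $P_-:=1-P_+$. Let $R_+$ be the inverse of the compression of $L-z$ to $[1,\infty)$, extended by zero. We have $R_+(L-z)=P_++R_+LP_-$ and $P_+(L-z)R=P+P_{(n,\infty)}LR$. Therefore
\begin{equation}\label{Geom}
R_+=(P_++R_+LP_-)\,G,\qquad R-R_+P=R_+P_{(n,\infty)}LR.
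\end{equation}
Define
$$
S_m:=\sum_{j=1}^m(R_+-G)_{jj},\qquad X_{n,m}:=\sum_{j=1}^m(R-R_+)_{jj}\quad(m\le n).
$$
The diagonal of $R$ is invariant under $j\mapsto n+1-j$. So with $m_1=\lfloor n/2\rfloor$ and $m_2=\lceil n/2\rceil$,
\begin{equation}\label{Halves}
-B_n(v;r_z)=S_{m_1}+S_{m_2}+X_{n,m_1}+X_{n,m_2}.
\end{equation}
Let $\mathbf e_\zeta:=(e^{ik\zeta})_{k\in\Z}$ and $m'>m$, and consider the finitely supported vectors
\begin{gather*}
x_1:=P_+LP_-\mathbf e_{-\zeta},\qquad x_2:=P_{[1,m]}\mathbf e_{-\zeta},\\
x_3:=PLP_{(n,\infty)}\mathbf e_\zeta,\qquad x_4:=P_{(m,m']}\mathbf e_\zeta.
\end{gather*}
Formula \eqref{Green} says that $G=\langle r_z(v)\,\mathbf e_{-\theta}\mathbf e_\theta^{T}\rangle$ entrywise. Substituting this into \eqref{Geom} and using $L^T=L$, we obtain
\begin{align*}
S_{m'}-S_m&=\langle H_S\,r_z(v)\rangle,& H_S&:=x_4^TR_+x_1,\\
X_{n,m}&=\langle H_X\,r_z(v)\rangle,& H_X&:=x_3^TRP_{[1,m]}(x_2+R_+x_1).
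\end{align*}
Both $H_S$ and $H_X$ satisfy the assumptions of Lemma \ref{ShiftLem}.

Now take $\zeta=\theta+\frac i{10b}$ and $v=g-\frac{it}8h^\theta$. Summing geometric series,
$$
\|x_2\|\le C\sqrt b\,e^{m/(10b)},\qquad\|x_4\|\le C\sqrt b\,e^{-m/(10b)}.
$$
Each of the vectors $x_1$ and $e^{n/(10b)}x_3$ has at most $b$ non-zero entries. Every entry is a linear combination of $v_1,\dots,v_b$ with coefficients of modulus at most $1$. It is thus a centered complex Gaussian variable with second absolute moment at most $\frac12$, plus a constant of modulus at most $t/4$. Hence
$$
(\EE\|x_1\|^4)^{1/4}\le C\sqrt b\,(1+t),\qquad(\EE\|x_3\|^4)^{1/4}\le C\sqrt b\,(1+t)\,e^{-n/(10b)}.
$$
Since $\|R\|,\|R_+\|\le1/\eta$, Lemma \ref{ShiftLem} gives, for the symbol $g$,
$$
|\EE(S_{m'}-S_m)|\le Cb\,\eta^{-1}e^{-m/(10b)},\qquad|\EE X_{n,m}|\le Cb\,(1+\eta^{-2})\,e^{-(n-m)/(10b)}.
$$
So $\EE S_m$ converges to a limit $S$. By \eqref{Halves}, $|\EE B_n(g;r_z)+2S|$ is at most the right hand side of \eqref{ExpToep}. Letting $n\to\infty$, Lemma \ref{WidomLem}(i) and bounded convergence show that $-2S=\EE W(g;r_z)$.
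\end{proof}

\section{Corner estimates}\label{S6}

In this section we prove Lemmas \ref{TailLem} and \ref{UnivLem}. Symbols are real again, $n>2b$, and we drop the index $n$ from matrices. Let $K(v):=A(v)-T(v)$, and let $Q$ be the projection onto the first $b$ and the last $b$ coordinates, so that $K(v)=QK(v)Q$. For any symbol $q$,
\begin{gather}
\|A(q)Q\|_2=\sqrt{2b}\,|q|_2,\qquad\|K(q)\|_2\le\sqrt b\,|q|_2,\label{HS}\\
\|A(q)Q\|_1\le4b\,|q|_1,\qquad\|K(q)\|_1\le2b\,|q|_1.\label{TrN}
\end{gather}
Here \eqref{HS} follows by counting entries. For \eqref{TrN} note that an $m\times m'$ block of $(q_{j-k})$ is the mean of $q(\theta)$ times a rank one matrix of norm $\sqrt{mm'}$. So its trace norm is at most $\sqrt{mm'}\,|q|_1$. The matrix $K(q)$ consists of two $b\times b$ blocks. The non-zero columns of $A(q)Q$ are obtained from a $4b\times2b$ block by adding together rows whose indices are congruent modulo $n$, and this operation has norm at most $\sqrt2$.

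Write $R=(T(v)-z)^{-1}$ and $\widehat R:=(A(v)-z)^{-1}$. The difference $\widehat R-R=-\widehat RK(v)R$ has rank at most $2b$ and norm at most $2/\eta$.

\begin{proof}[Proof of {\rm\bf Lemma \ref{TailLem}}] The last remark gives $|\Delta_n(v;f_y)|\le4$. Omitting the argument $v$, we also have
$$
f_y(A)-f_y(T)=y^2(T^2+y^2)^{-1}(AK+KA-K^2)(A^2+y^2)^{-1}.
$$
By \eqref{HS} this has trace norm at most $4b|v|_2^2/y^2$. The Riemann sums of the smooth periodic function $f_y(v)$ satisfy $\tr f_y(A)=n\langle f_y(v)\rangle+o(1)$ as $n\to\infty$. So $b\Delta_n(v;f_y)\to W(v;f_y)$ by Lemma \ref{WidomLem}(i), and the bounds pass to $W$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Lemma \ref{UnivLem}}] The expectations $\EE|v|_2^2$ and $\EE|g|_2^2$ are bounded in $b$. By \eqref{Coulson}, Lemma \ref{TailLem} and dominated convergence, it suffices to prove the statement with $|\cdot|$ replaced by $r_z$ for a fixed $z$. Write $\Delta(\cdot):=\Delta_n(\cdot\,;r_z)$. Constants $C'$ below may depend on $z$ and on the law of $\xi_k$, but not on $n$ or $b$.

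\smallskip
{\sl Derivatives.} In this step $v$ is an arbitrary symbol, and $\d_k$ is the derivative in $v_k=v_{-k}$. We have
$$
\d_k^j\Delta=\frac{(-1)^jj!}b\,\tr\Big[\widehat R\,\big((\d_kA)\widehat R\big)^j-R\,\big((\d_kT)R\big)^j\Big].
$$
The matrices $\d_kA$ and $\d_kT$ have norm at most $2$, and corresponding factors of the two products differ by matrices of rank at most $2b$. So the bracket has rank at most $2b(2j+1)$ and bounded norm. Hence
\begin{equation}\label{Partial}
|\d_k^j\Delta|\le C',\qquad j=1,2,3,\quad0\le k\le b.
\end{equation}
The derivative in the direction of a symbol $q$ is
$$
d\Delta(v)[q]=-\frac1b\tr\big[A(q)(\widehat R^2-R^2)+K(q)R^2\big].
$$
Write $\widehat R^2-R^2=\widehat R(\widehat R-R)+(\widehat R-R)R$. Since circulants commute,
\begin{equation}\label{Direct}
|d\Delta(v)[q]|\le\frac{C'}b\big(\|Y\|_1+\|K(q)\|_1\big),
\end{equation}
where $Y:=A(q)(\widehat R-R)=-\widehat R\,A(q)Q\,K(v)R$. By \eqref{HS} and \eqref{TrN} the right hand side is at most $C'(1+|v|_2)|q|_2$. Therefore
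\begin{equation}\label{Grad}
\sum_{k=1}^b|\d_k\Delta(v)|^2\le C'(1+|v|_2^2).
\end{equation}

{\sl The mean.} Write the random symbol of the lemma as $v=v^\circ+q$, where $v^\circ$ is centered and $q=\frac a{\s\sqrt{2b}}(\D_b-1)$. Then $|q|_\infty\le C'\sqrt b$ and $|q|_2\le C'$. The logarithmic growth of the Lebesgue constants $|\D_b|_1$ gives $|q|_1\le C'b^{-1/2}\ln b$ for $b\ge2$. At every point of the segment from $v^\circ$ to $v$ we have $\|Y\|\le C'\sqrt b$. H\"older's inequality for Schatten quasinorms, with $\frac32=1+\frac12$, also gives
$$
\|Y\|_{2/3}\le C'\,\|A(q)Q\|_1\,\sqrt b\,(1+|v^\circ|_2)\le C'\,b\ln b\,(1+|v^\circ|_2).
$$
Since $\|Y\|_1\le\|Y\|^{1/3}\|Y\|_{2/3}^{2/3}$, integrating \eqref{Direct} along the segment yields
$$
\EE|\Delta(v)-\Delta(v^\circ)|\le C'b^{-1/6}\ln b.
$$

{\sl Concentration.} Replace $v^\circ_k$ by an independent copy, let $\delta_k$ be the change in this coefficient, and fix $\eps>0$. By \eqref{Partial}, $\Delta$ changes by at most $\eps|\d_k\Delta(v^\circ)|+C'\eps|\delta_k|$ if $|\delta_k|\le\eps$, and by at most $C'|\delta_k|$ otherwise. As $\EE\delta_k^2=1/b$, the Efron--Stein inequality and \eqref{Grad} give
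$$
\EE|\Delta(v^\circ)-\EE\Delta(v^\circ)|^2\le C'\eps^2+C'b\,\EE\big[\delta_1^2\,;|\delta_1|>\eps\big].
$$
The last term tends to $0$ as $b\to\infty$ because $\xi_k$ has finite variance, and $\eps$ is arbitrary.

\smallskip
{\sl Replacement.} Replace $v_1^\circ,\dots,v_b^\circ$ one at a time by the coefficients $g_1,\dots,g_b$ of $g$, taken independent of them, and then add $g_0$. The first two moments of $v_k^\circ$ and $g_k$ agree. So Taylor's formula and \eqref{Partial} give
$$
|\EE\Delta(v^\circ)-\EE\Delta(g)|\le C'b\,\EE\big[\min(|v_1^\circ|^2,|v_1^\circ|^3)+|g_1|^3\big]+C'\,\EE|g_0|,
$$
which tends to $0$ by dominated convergence. The estimates in the last three steps are uniform in $n$, and together they prove the lemma.
\end{proof}

\section{Coulson integral}\label{S7}

We now integrate the resolvent estimates to obtain the results on the energy.

\begin{proof}[Proof of {\rm\bf Theorem \ref{GaussThm}}] Define $w_b:=\frac2\pi\int_0^\infty\EE W(g;f_y)\,dy$, which converges by Lemma \ref{TailLem}. By \eqref{Coulson},
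$$
\EE\,\E(T_n(g))-ne_b+w_b=\frac2\pi\int_0^\infty\EE\big[W(g;f_y)-B_n(g;f_y)\big]\,dy.
$$
By Lemma \ref{ExpLem} the integrand is at most $Cb(y+y^{-1})e^{-n/(20b)}$ in modulus. It is also at most $Cn\min(1,y^{-2})$. This follows from Lemma \ref{TailLem}, the bound $f_y(x)\le\min(1,x^2/y^2)$, and $\tr T_n(g)^2\le\tr A_n(g)^2=n|g|_2^2$. Use the first bound on $[\eps,1/\eps]$ and the second elsewhere, with $\eps=e^{-n/(60b)}$. The integral is then at most
$$
Cb\,\eps^{-2}e^{-n/(20b)}+Cn\eps\le Cb\,e^{-n/(100b)}.
$$
The circulant is treated in the same way, using \eqref{ExpCirc}.

By Lemmas \ref{WidomLem}(ii) and \ref{TailLem} and dominated convergence, $w_b/b\to\frac2\pi\int_0^\infty\omega(f_y)\,dy$. Since $f_y(Z)\ge f_y(\tau Z)$ we may integrate in $y$ first, and the limit equals
$$
\sqrt{\frac2\pi}\cdot\frac1\pi\int_0^\infty\frac{dt}{t^2}\int_0^1\frac{1-\sqrt{1-4s(1-s)u^2}}{s(1-s)}\,ds.
$$
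As a function of $u$ the inner integral vanishes at $0$, and its derivative is $\int_0^14u\,\tau^{-1}ds=2\ln\frac{1+u}{1-u}$. It is therefore twice the numerator in \eqref{kappa}, and the limit is $\sqrt{2/\pi}\,\kappa$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem \ref{CutThm}}] With $v$ as in Lemma \ref{UnivLem},
$$
\E(\A_{n,b})-\E(\widetilde\A_{n,b})=\sqrt2\,\s b^{3/2}\Delta_n(v;|\cdot|).
$$
Put $d_n:=\EE\Delta_n(g;|\cdot|)$. Theorem \ref{GaussThm} gives $|d_n-w_b/b|\le Ce^{-cn/b}$, so \eqref{CutEst} follows from Lemma \ref{UnivLem}.

For \eqref{CutSign} it suffices, by the same lemma and Markov's inequality, to show that $d_n\ge c$ for all $n>2b$ when $b$ is large. By Theorem \ref{GaussThm} there is an absolute integer $k$ such that $d_n\ge\kappa/2$ for $n\ge2kb$ and large $b$. Suppose that $2b<n<2kb$. The variance of $g(\theta)$ is $1+\frac1{2b}\D_b(2\theta)$, and for $N>2b$ the discrete Parseval identity gives $\frac1N\sum_{j=1}^N\D_b(4\pi j/N)^2\le2(2b+1)$. Hence
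$$
\EE\,\E(A_N(g))=N\sqrt{2/\pi}\,\big(1+O(b^{-1/2})\big).
$$
Also $\E(T_{kn}(g))\ge k\,\E(T_n(g))$, because deleting off-diagonal blocks does not increase the trace norm. Taking $N=n$ and $N=kn$ we get $kd_n\ge d_{kn}-O(b^{-1/2})$. So $d_n\ge\kappa/(4k)$ for large $b$.
\end{proof}

\section{Limit spectral distribution}\label{S8}

For $\frac12\le\tau\le1$ the function $\Phi(x/\tau)-\Phi(x)$ and its derivative in $x$ are bounded by $C(1-\tau^2)e^{-x^2/4}$. Since $1-\tau^2=4s(1-s)u^2$, it follows that
$$
|\Psi(x)|+|\Psi'(x)|\le Ce^{-x^2/4},\qquad\int r_z\,d\Psi=-\omega(r_z).
$$
By \eqref{Moments} the even moments of $F_\beta$ do not exceed the Gaussian ones, so $\int e^{x^2/4}dF_\beta\le\sqrt2$. Thus the remainder $\rho:=F_\beta-\Phi-\beta\Psi$ satisfies
\begin{equation}\label{RhoTail}
|\rho(x)|\le Ce^{-x^2/4}.
\end{equation}

\begin{proof}[Proof of {\rm\bf Theorem \ref{LawThm}}] {\sl Upper bound.} Divide \eqref{ExpToep} by $n$ and let $n\to\infty$ with $b/n\to\beta$. By Lemma \ref{WidomLem}(ii),
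\begin{equation}\label{Stieltjes}
\Big|\int r_z\,d\rho\Big|\le C(1+\eta^{-2})\,e^{-1/(20\beta)}.
\end{equation}
Let $\eps:=e^{-1/(120\beta)}$, fix $|x|\le1/\eps$, and set
$$
f(\lambda):=\frac1\pi\int_{-2/\eps}^{x+\eps}\im r_{y+i\eps^2}(\lambda)\,dy.
$$
This is a Poisson integral of an indicator function. So $0\le f\le1$, with $f\ge1-\eps$ on $[-1/\eps,x]$ and $f\le\eps$ on $[x+2\eps,\infty)$. Since $F_\beta$ is a distribution function with second moment at most $1$, and $|\Phi'+\beta\Psi'|(\lambda)\le Ce^{-\lambda^2/4}$, we get
$$
F_\beta(x)\le\int f\,dF_\beta+C\eps,\qquad\int f\,d(\Phi+\beta\Psi)\le\Phi(x)+\beta\Psi(x)+C\eps.
$$
By \eqref{Stieltjes}, $|\int f\,d\rho|\le C\eps^{-5}e^{-1/(20\beta)}=C\eps$. Hence $\rho(x)\le C\eps$, and by \eqref{RhoTail} this holds for $|x|>1/\eps$ as well. The law $F_\beta$ is symmetric and $\Psi$ is odd, so also $\rho(x)\ge-\rho(-x)\ge-C\eps$.

\smallskip
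{\sl Lower bound.} Let $\delta:=\sup|\rho|$. By \eqref{RhoTail}, $|\rho(x)|\le C\sqrt\delta\,e^{-x^2/8}$. Integration by parts gives, for all $k\ge1$,
\begin{equation}\label{MomUp}
\Big|\int x^{2k}d\rho\Big|\le C\sqrt\delta\;8^kk!.
\end{equation}
On the other hand, \eqref{Moments} and the identity $(1-x)_+=1-x+(x-1)_+$ give
$$
\int x^{2k}d\rho=\sum_\varpi\EE(\beta\ell_\varpi-1)_+-\beta\gamma_k,\qquad\gamma_k:=\sum_\varpi\EE\ell_\varpi+\int x^{2k}d\Psi,
$$
where $\gamma_k$ does not depend on $\beta$. Since $\ell_\varpi\le k$, the first sum vanishes for $\beta\le1/k$. By \eqref{MomUp} and the upper bound already proved, the left hand side is $o(\beta)$ as $\beta\to0$. So $\gamma_k=0$ for every $k$.

Now fix $\beta$ and take $k=\lceil4/\beta\rceil$. There are $k!$ pairings that match the first $k$ steps with the last $k$. For each of them, with probability $4^{-k}$ the first $k$ steps all lie in $[\frac12,1]$, and then $\beta\ell_\varpi\ge2$. Hence $\int x^{2k}d\rho\ge4^{-k}k!$. Comparing with \eqref{MomUp} we find $\delta\ge c\,32^{-2k}\ge e^{-C/\beta}$.
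\end{proof}

As a check, the definition of $\Psi$ gives $1-\frac12\beta$ and $3-\frac83\beta$ for the second and fourth moments of $\Phi+\beta\Psi$. After rescaling to unit variance, these agree with the values computed for $\beta\le\frac12$ in \cite[Sec.4]{LW}.

\section{Conclusions and generalizations}\label{S9}

Cutting open a random circulant of large band width lowers its energy with high probability. For $b/n\to0$ the loss is the energy of $\kappa b$ vertices, and the dependence on $b/n$ is exponentially weak (Theorems \ref{CutThm} and \ref{GaussThm}). The limit spectral distribution of band Toeplitz matrices is linear in $\beta$ up to a remainder whose logarithm has exact order $-1/\beta$ as $\beta\to0$ (Theorem \ref{LawThm}).

We did not optimize the constants in the exponents, and we do not know whether $\beta\ln\sup|\rho|$ has a limit. Our lower bound concerns the distribution function, and does not exclude a smaller remainder for the energy alone. Theorem \ref{CutThm} also gives no rate for $\eps_b$. Finding one under higher moment assumptions, together with the fluctuations of the energy loss, is a natural next problem.

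For the block circulants proposed in \cite{Kos} the symbol is a Hermitian matrix function, and the scalar form of Widom's coefficient is no longer available. It would be interesting to know whether Lemma \ref{ShiftLem} survives in that setting, and what takes the place of $\kappa$.

\end{document}
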